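\documentclass[11pt]{article}

\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\hfill\rule{0.5em}{0.5em}\par\medskip}

\newcommand{\bF}{\overline{F}}
\newcommand{\lec}{\leq_{\rm c}}
\newcommand{\les}{\leq_{\ast}}
\newcommand{\Prob}{\mathbb{P}}

\title{A short disproof of a conjecture about the convex transform ordering of parallel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider two parallel systems, each made of two independent exponential components with distinct hazard rates. Arab, Hadjikyriakou and Oliveira showed that, unless the two pairs of rates are proportional, the lifetimes are not comparable in the convex transform order. We derive this from one union bound and the definition of convexity. We also give a short proof that majorization of the rates implies the star transform order for two components, and show that this implication fails for every larger number of components.
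\end{abstract}

\section{Introduction}
One way to decide which of two systems ages faster is to examine the change of time that turns the lifetime distribution of the first into that of the second. Asking this change of time to be convex gives the convex transform order of van Zwet~\cite{VZ64}, which is also a comparison of skewness. Asking it only to be star-shaped gives the weaker star transform order. Both are treated in Section~4.B of Shaked and Shanthikumar~\cite{SS07}. For parallel systems they can be awkward to check, since the change of time seldom has a closed form.

Kochar and Xu~\cite{KX09} showed that, among parallel systems with a given number of independent exponential components, the homogeneous ones are the smallest in the convex transform order. They conjectured that two heterogeneous systems are also ordered when one vector of hazard rates majorizes the other. For two components the star transform order does hold, as proved by Kochar and Xu~\cite{KX11} and again by Arab, Hadjikyriakou and Oliveira~\cite[Theorem~10]{AHO19}. The conjecture itself is false: by the main result of the latter paper~\cite[Theorem~11]{AHO19}, two distinct heterogeneous two-component systems with majorized rates are never comparable in the convex transform order.

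We know of two approaches to this non-comparability. The original one counts the sign changes of $\bF_Y(x)-\bF_X(ax+b)$ in four ranges of $a$, using Descartes' rule for exponential sums, and then follows the zero set of this function in the $(x,a)$-plane. The same authors later found a shorter argument, which applies to any number of components when the smallest rate of each system is not repeated~\cite[Theorems~15, 19 and~22]{AHO20}. They expand the two densities at infinity, convert a two-sided comparison of $\varepsilon$-shifted densities into an asymptote for the change of time, and use the limit of its derivative to exclude convexity and concavity. They also give a variant based on rapid variation~\cite[Example~34]{AHO20}.

The idea that the obstruction is an asymptote through the origin belongs to~\cite{AHO20}, and it also lies behind this note. Our contribution is to remove the analysis needed to find and exploit that asymptote. A parallel system lives at least as long as any one component, and its survival probability is at most the sum of those of its components. These two facts trap the change of time between explicit bounds on the whole half-line, and two chord inequalities finish the proof (Theorem~\ref{thm:conj}). No densities, derivatives, asymptotic expansions, sign counts or auxiliary criteria are needed, and the proof exhibits points at which convexity fails. To cover both results of~\cite{AHO19}, we include a short proof of the star ordering (Theorem~\ref{thm:star}); neither proof depends on the other. We end with the questions about larger systems raised in~\cite[Remark~13]{AHO19}.

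\section{Preliminaries}
We write $F_X$, $\bF_X=1-F_X$ and $f_X$ for the distribution function, tail and density of a lifetime $X$, and use ``increasing'' in the weak sense. A parallel system with independent exponential components $X_1,\ldots,X_n$ of hazard rates $0<\lambda_1\leq\cdots\leq\lambda_n$ has lifetime $X=\max(X_1,\ldots,X_n)$, with
\begin{equation}\label{eq:F}
F_X(x)=\prod_{i=1}^n\bigl(1-e^{-\lambda_ix}\bigr),\qquad x\geq0.
\end{equation}
We then say that $X$ is a \emph{parallel system with rates} $(\lambda_1,\ldots,\lambda_n)$, always listed in increasing order. For two such systems $X$ and $Y$, the change of time is
$$
h(x)=F_Y^{-1}(F_X(x))=\bF_Y^{-1}(\bF_X(x)).
$$
It is an increasing bijection of $[0,+\infty)$, so $h(0)=0$ and $h(x)\to+\infty$ as $x\to+\infty$.

\begin{definition}
We write $X\lec Y$ (convex transform order) if $h$ is convex, and $X\les Y$ (star transform order) if $h(x)/x$ is increasing for $x>0$.
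\end{definition}

Exchanging $X$ and $Y$ replaces $h$ by its inverse, so $Y\lec X$ means that $h$ is concave. Thus $X$ and $Y$ are not comparable in the convex transform order exactly when $h$ is neither convex nor concave. Replacing $X$ and $Y$ by $\alpha X$ and $\beta Y$, with $\alpha,\beta>0$, replaces $h(x)$ by $\beta h(x/\alpha)$ and affects neither order. We may therefore divide the rates of each system by its smallest rate.

\section{Main results}
We first recall the result behind the conjecture. It serves only to explain the hypotheses of Theorem~\ref{thm:conj} and is not used in the proofs.

\begin{theorem}[Kochar and Xu~{\cite[Theorem~3.1]{KX09}}]\label{thm:KX}
If $X$ and $Y$ are parallel systems with $n$ independent exponential components each, and all the rates of $X$ are equal, then $X\lec Y$.
\end{theorem}

\begin{definition}
For vectors $\lambda,\theta\in\mathbb{R}^n$ with increasing coordinates, $\theta$ majorizes $\lambda$, written $\lambda\prec\theta$, if $\lambda_1+\cdots+\lambda_k\geq\theta_1+\cdots+\theta_k$ for $k=1,\ldots,n$, with equality for $k=n$.
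\end{definition}

The conjecture asserts that $X\lec Y$ whenever the rates $\lambda$ of $X$ and $\theta$ of $Y$ satisfy $\lambda\prec\theta$. For $n=2$, majorization gives $\theta_1\leq\lambda_1\leq\lambda_2\leq\theta_2$, hence
\begin{equation}\label{eq:ratio}
\frac{\lambda_2}{\lambda_1}\leq\frac{\theta_2}{\theta_1},
\end{equation}
with strict inequality unless $\lambda=\theta$. Only these ratios will matter.

We start with the star ordering of~\cite{KX11,AHO19}. The proof expresses the reversed hazard rate $f_X/F_X$ through the function $z/(e^z-1)$, a familiar device for parallel systems (see Dykstra, Kochar and Rojo~\cite{DKR97}).

\begin{theorem}\label{thm:star}
Let $X$ and $Y$ be parallel systems with rates $(\lambda_1,\lambda_2)$ and $(\theta_1,\theta_2)$. If \eqref{eq:ratio} holds, in particular if $(\lambda_1,\lambda_2)\prec(\theta_1,\theta_2)$, then $X\les Y$.
\end{theorem}
\begin{proof}
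Fix $x>0$ and put $y=h(x)$, $u_i=1-e^{-\lambda_ix}$ and $v_i=1-e^{-\theta_iy}$, so that $u_1u_2=v_1v_2$. If $\theta_2y<\lambda_2x$, then \eqref{eq:ratio} would give $\theta_1y<\lambda_1x$, and so $v_1v_2<u_1u_2$. Hence $v_2\geq u_2\geq u_1$ and, for every $k\geq1$,
$$
v_1^k+v_2^k-u_1^k-u_2^k=\frac{(v_2^k-u_1^k)(v_2^k-u_2^k)}{v_2^k}\geq0.
$$
For $z>0$ and $u=1-e^{-z}$, the logarithmic series gives
$$
\frac{z}{e^z-1}=-\frac{(1-u)\log(1-u)}{u}=1-\sum_{k\geq1}\frac{u^k}{k(k+1)}.
$$
Taking the logarithmic derivative of \eqref{eq:F}, we obtain
$$
\frac{xf_X(x)}{F_X(x)}=2-\sum_{k\geq1}\frac{u_1^k+u_2^k}{k(k+1)}
\geq 2-\sum_{k\geq1}\frac{v_1^k+v_2^k}{k(k+1)}=\frac{yf_Y(y)}{F_Y(y)}.
$$
Since $F_X(x)=F_Y(y)$, $f_Y(y)>0$ and $h'(x)=f_X(x)/f_Y(y)$, this says that $xh'(x)\geq h(x)$. Thus $h(x)/x$ is increasing.
\end{proof}

We now come to the main theorem.

\begin{theorem}\label{thm:conj}
Let $X$ and $Y$ be parallel systems with rates $\lambda_1<\lambda_2$ and $\theta_1<\theta_2$, where $\lambda_2/\lambda_1\neq\theta_2/\theta_1$. Then neither $X\lec Y$ nor $Y\lec X$ holds. In particular, this is so whenever $(\lambda_1,\lambda_2)\prec(\theta_1,\theta_2)$, the two vectors differ, and $\lambda_1<\lambda_2$.
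\end{theorem}
\begin{proof}
By scaling and symmetry, we may take the rates of $X$ and $Y$ to be $(1,\rho)$ and $(1,\sigma)$, with $1<\rho<\sigma$. Put $d(x)=x-h(x)$. For $x>0$ we have $F_X(x)<F_Y(x)$ by \eqref{eq:F}, so $d(x)>0$. Since $Y$ is at least its first component $Y_1$, the union bound for $X$ gives
$$
e^{-h(x)}=\Prob(Y_1>h(x))\leq\Prob(Y>h(x))=\Prob(X>x)\leq e^{-x}+e^{-\rho x}.
$$
Multiplying by $e^x$ and using $1+d\leq e^d$, we get
\begin{equation}\label{eq:trap}
0<d(x)\leq e^{-(\rho-1)x},\qquad x>0.
\end{equation}
Fix any $s>0$. By \eqref{eq:trap}, there is $t>s$ with $2d(t)<d(s)$. If $h$ were convex, then $d$ would be concave, and
$$
2d(t)\geq d(s)+d(2t-s)>d(s).
$$
If $h$ were concave, then $d$ would be convex, and
$$
d(s)\leq\max\{d(0),d(t)\}=d(t)<2d(t).
$$
Both contradict the choice of $t$.
\end{proof}

\begin{remark}
The last assertion of Theorem~\ref{thm:conj} is Theorem~11 of~\cite{AHO19}, whose statement leaves implicit that the systems are heterogeneous and distinct. These assumptions are necessary. Equal ratios make $h$ linear, and a homogeneous system is comparable with the other one by Theorem~\ref{thm:KX}. Theorem~\ref{thm:conj} therefore covers every non-comparable pair of two-component systems.

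Moreover, $s$ was arbitrary. So, when $1<\lambda_2/\lambda_1<\theta_2/\theta_1$, the function $h$ is not convex on any half-line $[s,+\infty)$.
\end{remark}

The proof makes violations of convexity easy to locate. The example $\lambda=(2,3)$, $\theta=(1.5,3.5)$ of~\cite{AHO19} rescales to $\rho=3/2$ and $\sigma=7/3$. Here $F_X(1)<\frac12<F_Y(0.9)$, so $h(1)<0.9$, while \eqref{eq:trap} gives $h(11)<11$ and $h(6)\geq6-e^{-3}>5.95$. Consequently
$$
h(1)+h(11)<11.9<2h(6).
$$

Chord inequalities also handle larger systems. The case $\mu_X=\mu_Y=1$ of the next statement corresponds to Theorem~22 of~\cite{AHO20}.

\begin{theorem}\label{thm:general}
Let $X$ and $Y$ be parallel systems with rates $(\lambda_1,\ldots,\lambda_n)$ and $(\theta_1,\ldots,\theta_m)$, in which the smallest rate occurs $\mu_X$ and $\mu_Y$ times, respectively. If $X\lec Y$, then either $\mu_X>\mu_Y$, or $n=m$ and the rate vectors are proportional. In particular, systems with $\mu_X=\mu_Y$ and non-proportional rate vectors are not comparable in the convex transform order.
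\end{theorem}
\begin{proof}
Take $\lambda_1=\theta_1=1$ and again put $d(x)=x-h(x)$. Expanding \eqref{eq:F} shows that $e^x\bF_X(x)\to\mu_X$ and $e^x\bF_Y(x)\to\mu_Y$ as $x\to+\infty$. Since $\bF_X(x)=\bF_Y(h(x))$,
\begin{equation}\label{eq:limit}
d(x)=\log\frac{e^x\bF_X(x)}{e^{h(x)}\bF_Y(h(x))}\longrightarrow L=\log\frac{\mu_X}{\mu_Y}.
\end{equation}
If $X\lec Y$, then $d$ is concave with $d(0)=0$. For $0<s<t$ we thus have
$$
d(s)\geq\frac{s}{t}\,d(t)\qquad\mbox{and}\qquad 2d(t)\geq d(s)+d(2t-s).
$$
Letting $t\to+\infty$ gives $0\leq d(s)\leq L$. If $\mu_X\leq\mu_Y$, it follows that $d\equiv0$, that is, $F_X=F_Y$. Finally, a product of the form \eqref{eq:F} determines its rates: the smallest is $-\lim_{x\to+\infty}x^{-1}\log\bF_X(x)$, and we may divide out the corresponding factor and repeat until the product is $1$.
\end{proof}

\begin{remark}[The star order for more than two components]
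Remark~13 of~\cite{AHO19} suggests, on numerical grounds, that $\lambda\prec\theta$ may imply $X\les Y$ for every $n$. This fails for each $n\geq3$. Take
$$
\lambda=(1,\underbrace{3,\ldots,3}_{n-1})\prec\theta=(1,2,\underbrace{3,\ldots,3}_{n-3},4).
$$
For $x>0$ we have
$$
(1-e^{-3x})^2-(1-e^{-2x})(1-e^{-4x})=(e^{-x}-e^{-2x})^2>0,
$$
so $F_X(x)>F_Y(x)$ and $h(x)/x>1$. On the other hand, \eqref{eq:limit}, whose derivation assumes no ordering, gives $h(x)/x\to1$ as $x\to+\infty$. Hence $h(x)/x$ is not increasing.
\end{remark}

\end{document}
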